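# Revision of Beliefs and Intentions without a Time Bound: Two More Postulates Yield a Finite Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint revision of temporal beliefs and intentions in the framework of van Zee and Doder, with finitely many actions (at least two) and satisfiable inputs. Their representation theorem fixes a time bound and leaves the choice of intentions to an arbitrary selection function. We remove the bound and add two postulates: reconsidering part of a decision confirms it, and inserting a time step does not affect it. We prove that the resulting operators are exactly those given by faithful pre-orders for the beliefs and a single *policy* for the intentions. With $d$ actions, the policy is a list of at most $2d$ real weightings of the actions, each applied as a sum, earliest first, or latest first. This characterization fails if intentions are confined to times $0,\dots,t$, for every $t\ge3$. It also implies that each such operator either is greedy or needs exponentially many coherence tests.

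## 1 Introduction

A growing body of work applies the AGM theory of belief revision [1] to intentions [5, 7, 12, 13, 18, 19]. Much of it follows Shoham's *database perspective* [17], in which a planner submits beliefs and dated actions to two databases that must remain coherent. A calendar is the standard application. When new information makes its entries jointly infeasible, it has to decide which ones to keep. Our aim is to determine what rules can govern this decision.

Van Zee and Doder [18] give twelve postulates for revision up to a time bound. They represent the resulting operators by pre-orders on models and selection functions for intentions. The extension to iterated revision [19] keeps both the bound and the selection functions. Representation theorems for richer temporal logics [12, 13], and for belief revision in arbitrary Tarskian logics [4], have followed. To our knowledge, none of them reduces the choice of intentions to finitely many parameters.

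We obtain three results, for a finite set of at least two actions and satisfiable inputs.

1. We prove a representation theorem without a time bound. For the original postulates it has the original form, and the proof adapts known techniques. The main contribution is that two further postulates hold exactly when the selection function is given by a finite list of real weightings of the actions. One list serves for all beliefs, databases and time points, although neither postulate mentions an order or a weight.
2. We derive two consequences. These operators need either linearly or exponentially many coherence tests. With the first new postulate alone, an operator still follows a policy on suitably sparse calendars.
3. We show that neither new postulate can be omitted, and that the characterization needs unbounded time.

Section 2 discusses the bounded theorem, Section 3 sets up the databases, and Section 4 proves the results.

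## 2 Preliminaries: Bounded Revision

In the database perspective, an intention $(a,t)$ is a commitment to perform action $a$ at time $t$. An agent is a pair $(\psi,I)$ of a belief formula and a set of intentions. Revision by a belief $\varphi$ and an intention $i$ first changes the beliefs and then restores coherence by dropping intentions.

Van Zee and Doder [18] consider an operator $*_t$ whose inputs and outputs are bounded by a time $t$. They show that it satisfies their postulates (P1)–(P12), recalled in Section 4, exactly when two conditions hold. The new beliefs are given by the minimal models of $\varphi$ in a faithful total pre-order on $t$-bounded trees, as in Katsuno and Mendelzon [8]. The new intentions are given by a selection function.

This leaves two issues. First, operators for different bounds are unrelated, although a calendar has no last day. Second, the conditions on a selection function repeat the postulates on intentions. They allow a separate, arbitrary decision for every database and every belief state.

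**Example 1 (Running Example).** A researcher has the intentions
$$I=\{(\mathit{conf},1),(\mathit{visit},3),(\mathit{visit},4)\}.$$
She learns that her budget covers the conference or both visits, but not the conference together with a visit. Suppose her calendar keeps the conference. The postulates allow it to keep the visits instead if the same conflict arises one day later. They also allow it to switch because of an unrelated entry that conflicts with nothing.

We will exclude these two kinds of behavior and determine all operators that remain.

## 3 The Belief-Intention Database

We use the logic of [18]. Only its semantics is needed.

### 3.1 Strong Beliefs

Throughout, $\mathit{Act}$ is a finite set of $d\ge2$ actions. The *atoms* are finitely many ordinary propositions, an atom $\mathit{post}(a)$ for each action, and an atom $\mathit{pre}(\bar a)$ for each nonempty finite action sequence $\bar a$. Formulas are generated by
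$$\varphi::=\chi_t\mid \mathit{do}(a)_t\mid\Box_t\varphi\mid\varphi\wedge\varphi\mid\neg\varphi,$$
where $\chi$ is an atom and $t\in\mathbb N$. We write $\Diamond_t$ for $\neg\Box_t\neg$. Since actions are deterministic, we name each state by the action sequence leading to it.

**Definition 1 (Tree).** A *tree* consists of a nonempty prefix-closed set $N\subseteq\mathit{Act}^*$ in which every node has a child, and a set $v(u)$ of atoms for each $u\in N$, such that:

- (T1) $ua\in N$ implies $\mathit{post}(a)\in v(ua)$.
- (T2) $\mathit{pre}(a)\in v(u)$ implies $ua\in N$.
- (T3) $\mathit{pre}(\bar a,b)\in v(u)$ implies $\mathit{pre}(\bar a)\in v(u)$.
- (T4) $\mathit{pre}(a,\bar b)\in v(u)$ implies $ua\in N$ and $\mathit{pre}(\bar b)\in v(ua)$.

A *path* is an infinite action sequence $\pi_0\pi_1\cdots$ whose finite prefixes lie in $N$. On this path, $\chi_t$ holds if $\chi\in v(\pi_0\cdots\pi_{t-1})$, and $\mathit{do}(a)_t$ holds if $\pi_t=a$. The formula $\Box_t\varphi$ holds if $\varphi$ holds on all paths with the same first $t$ actions.

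A *strong belief* is a Boolean combination of formulas $\Box_0\varphi$. Its truth does not depend on the path, so we regard $\mathit{Mod}(\psi)$ as a set of trees. Sets of this form are called *definable*.

### 3.2 The Coherence Condition

An *intention database*, or simply a *database*, is a finite set of intentions with pairwise distinct times.

**Definition 2 (Coherence [18]).** For a nonempty database $I$ with first time $r$ and last time $s$, let
$$\mathit{Cohere}(I)=\Diamond_0\bigvee \mathit{pre}(a_r,\dots,a_s)_r .$$
The disjunction ranges over the sequences with $a_t=a$ for all $(a,t)\in I$. Let $\mathit{Cohere}(\emptyset)=\top$. For a set $M$ of trees, $(M,I)$ is *coherent* if some tree in $M$ satisfies $\mathit{Cohere}(I)$. The same term applies to $(\psi,I)$, with $M=\mathit{Mod}(\psi)$. A set with two intentions at the same time is never coherent.

A *problem* is a pair $(I,\Delta)$, where $I$ is a database and $\Delta\subseteq2^I$ is nonempty and closed under subsets. We think of $\Delta$ as the family of feasible subsets of $I$. Every problem arises from a strong belief.

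**Lemma 1.**

(a) If $I$ is a database and $J\subseteq I$, then $\mathit{Cohere}(I)\models\mathit{Cohere}(J)$.

(b) For a problem $(I,\Delta)$, let
$$\varphi_{I,\Delta}=\bigwedge_{K\in2^I\setminus\Delta}\neg\mathit{Cohere}(K).$$
For every database $J$, the pair $(\varphi_{I,\Delta},J)$ is coherent iff $J\cap I\in\Delta$. In particular, $\varphi_{I,\Delta}$ is satisfiable.

*Proof.* (a) Assume $J\ne\emptyset$, and take a node and a precondition witnessing $\mathit{Cohere}(I)$. Use (T3) to remove the actions after the last time of $J$, and (T4) to advance to the first time of $J$.

(b) If $J\cap I\notin\Delta$, incoherence follows from (a). Otherwise choose an infinite sequence $\pi$ with $\pi_t=a$ for $(a,t)\in J$ and $\pi_t\ne a$ for $(a,t)\in I\setminus J$. This is possible because $d\ge2$.

Take a tree whose only path is $\pi$. Make all postconditions true, and make $\mathit{pre}(\bar a)$ true at time $t$ iff $\pi_t\pi_{t+1}\cdots$ begins with $\bar a$. This tree satisfies $\mathit{Cohere}(J)$. For $K\subseteq I$, it satisfies $\mathit{Cohere}(K)$ only if $K\subseteq J\cap I$, and then $K\in\Delta$. Hence it satisfies $\varphi_{I,\Delta}$. ∎

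### 3.3 Horizons

We assign depth $t+k$ to $\mathit{pre}(a_1,\dots,a_k)_t$, depth $t+1$ to $\mathit{do}(a)_t$, and depth $t$ to every other $\chi_t$ and to the symbol $\Box_t$. The depth of a formula is the largest depth occurring in it. The *horizon* $h(\psi)$ is the least depth of a strong belief equivalent to $\psi$.

The *$t$-cut* of a tree records its nodes $u$ of length at most $t$, together with the atoms $\chi\in v(u)$ for which $\chi_{|u|}$ has depth at most $t$. There are finitely many $t$-cuts. The following is a version of Lemma 1 of [18].

**Lemma 2.** A set of trees is defined by a strong belief of horizon at most $t$ iff membership in it depends only on the $t$-cut.

*Proof.* By induction, the truth of a formula of depth at most $t$ depends only on the $t$-cut and the first $t$ actions of the path. The modal step uses that every node lies on a path.

Conversely, let $\mathit{do}(u)=\bigwedge_{s<|u|}\mathit{do}(u_s)_s$. The $t$-cut is determined by the truth values of the finitely many formulas $\Diamond_0\mathit{do}(u)$ and $\Diamond_0(\mathit{do}(u)\wedge\chi_{|u|})$ of depth at most $t$. Any set of $t$-cuts is therefore described by a Boolean combination of these formulas. ∎

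## 4 Belief and Intention Revision

### 4.1 Postulates

**Definition 3 (Agent Revision Function).** An *agent* $(\psi,I)$ consists of a strong belief and a database. An *agent revision function* $*$ maps an agent and an input $(\varphi,i)$ to an agent. Here $\varphi$ is a satisfiable strong belief, and $i$ is an intention or the empty intention $\epsilon$. We read $\{\epsilon\}$ as $\emptyset$. There is no time bound.

The postulates concern arbitrary revisions
$$(\psi,I)*(\varphi,i)=(\psi',I'),\qquad(\psi_2,I_2)*(\varphi_2,i_2)=(\psi_2',I_2').$$
The first twelve are those of [18]. We exclude unsatisfiable inputs because (P1) and (P7) conflict on them.

- **(P1)** $\psi'\models\varphi$.
- **(P2)** $\psi'\equiv\psi\wedge\varphi$ whenever the latter is satisfiable.
- **(P3)** $\psi'$ is satisfiable.
- **(P4)** $\psi'\equiv\psi_2'$ whenever $\psi\equiv\psi_2$ and $\varphi\equiv\varphi_2$.
- **(P5)** $\psi'\wedge\theta\models\psi_2'$ whenever $\psi\equiv\psi_2$ and $\varphi_2\equiv\varphi\wedge\theta$ for a strong belief $\theta$.
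- **(P6)** Under the hypotheses of (P5), $\psi_2'\models\psi'\wedge\theta$ whenever the latter is satisfiable.
- **(P7)** The agent $(\psi',I')$ is coherent.
- **(P8)** $\{i\}\subseteq I'$ whenever $(\psi',\{i\})$ is coherent.
- **(P9)** $I\cup\{i\}\subseteq I'$ whenever $(\psi',I\cup\{i\})$ is coherent.
- **(P10)** $I'\subseteq I\cup\{i\}$.
- **(P11)** $I'=I_2'$ whenever $I=I_2$, $i=i_2$ and $\psi'\equiv\psi_2'$.
- **(P12)** No $J$ with $I'\subsetneq J\subseteq I\cup\{i\}$ is coherent with $\psi'$.

Let $J^{+k}$ result from $J$ by delaying every intention at a time $t\ge k$ to $t+1$. We add two postulates on intentions.

- **(P13)** Suppose $I_2\subseteq I\setminus\{i\}$ and $i_2=\epsilon$. If, for all $J\subseteq I_2$,
$$(\psi_2',J)\text{ is coherent}\iff(\psi',J\cup(I'\setminus I_2))\text{ is coherent},$$
then $I_2'=I'\cap I_2$.
- **(P14)** Suppose $I_2=I^{+k}$ and $i=i_2=\epsilon$. If, for all $J\subseteq I$,
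$$(\psi_2',J^{+k})\text{ is coherent}\iff(\psi',J)\text{ is coherent},$$
then $I_2'=(I')^{+k}$.

In (P13), the decisions outside $I_2$ are taken as settled, and the database is asked again about $I_2$ with exactly the options they leave open. It must confirm its earlier answer. This adapts the stability axiom of collective choice studied by Lensberg [10].

Postulate (P14) says that inserting a time step has no effect, provided the conflicts stay the same. Dates may still determine which conflicts there are.

Finally, an optional postulate on beliefs says that revision does not speculate beyond its inputs.

- **(P15)** $h(\psi')\le\max(h(\psi),h(\varphi))$.

### 4.2 Representation Theorem

**Definition 4 (Selection Function).** Let $M$ be nonempty and definable. A *candidate* for $(M,I,i)$ is a set $J\subseteq I\cup\{i\}$ that is coherent with $M$ and includes $\{i\}$ if $(M,\{i\})$ is coherent. A *selection function* $\gamma$ maps each $(M,I,i)$ to an inclusion-maximal candidate.

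This is equivalent to the five conditions of [18]. Being a candidate expresses (P7), (P8) and (P10), maximality expresses (P12), and (P9) follows from these.

One of $\emptyset$ and $\{i\}$ is always a candidate. Moreover, all candidates lie in a common database. If they must contain an intention $i$, take $I\cup\{i\}$ without any other intention at the time of $i$. Otherwise take $I$, by Lemma 1(a).

**Definition 5 (Faithful Assignment).** A *faithful assignment* gives each strong belief $\psi$ a total pre-order $\le_\psi$ on trees such that:

1. Equivalent formulas receive the same pre-order.
2. If $\psi$ is satisfiable, then the minimal trees are exactly its models.
3. For every satisfiable strong belief $\varphi$, the set $\min(\mathit{Mod}(\varphi),\le_\psi)$ is nonempty and definable.

Condition 3 combines the min-completeness and min-expressibility of Falakh et al. [4]. We now define the finite objects that will replace selection functions.

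**Definition 6 (Policy).** A *criterion* is a pair $\kappa=(\tau,w)$ with $\tau\in\{\mathsf{sum},\mathsf{early},\mathsf{late}\}$ and $w:\mathit{Act}\to\mathbb R$. For subsets $F,G$ of a database, its *score* $\kappa(F,G)$ is defined as follows.

- For $\mathsf{sum}$, the score is $\sum_{(a,t)\in F}w(a)-\sum_{(a,t)\in G}w(a)$.
- For $\mathsf{early}$, take the earliest $(a,t)$ in the symmetric difference $F\triangle G$ with $w(a)\ne0$. The score is $w(a)$ if it lies in $F$, and $-w(a)$ if it lies in $G$. If there is none, the score is $0$.
- For $\mathsf{late}$, do the same with the latest such intention.

A *policy* is a finite list of criteria such that, for every action $a$:

1. Some $\mathsf{early}$ or $\mathsf{late}$ criterion has $w(a)\ne0$.
2. The first criterion with $w(a)\ne0$ has $w(a)>0$.

The policy *prefers* $F$ to $G$ if the first nonzero score of $(F,G)$ is positive.

Consider a relation $\succ$ between sets of intentions that lie in a common database. We call it a *ranking* if:

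- (R1) It is a strict linear order on the subsets of each database.
- (R2) $F\supsetneq G$ implies $F\succ G$.
- (R3) $F\succ G$ iff $F\setminus G\succ G\setminus F$.

By (R1) and (R2), choosing the best candidate under a ranking is a selection function.

**Lemma 3.** The preference of a policy is a ranking.

*Proof.* Scores depend only on $F\setminus G$ and $G\setminus F$, which gives (R3).

Fix a database, and assign to each subset $F$ a real vector with one block per criterion. A $\mathsf{sum}$ block is the total weight of $F$. An $\mathsf{early}$ block has one entry for each intention $(a,t)$ of the database, in temporal order. This entry is $w(a)$ if $(a,t)\in F$ and $0$ otherwise. A $\mathsf{late}$ block uses the reverse order.

The policy compares these vectors lexicographically. By condition 1, different sets have different vectors, which gives (R1). The vector of a set is the sum of the vectors of its members. These are lexicographically positive by condition 2, which gives (R2). ∎

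The *selection function of a policy* chooses the best candidate under this ranking.

**Example 2 (Continued).** Let the first criterion be a sum that gives $\mathit{conf}$ weight 2 and every other action weight 1. The conference then ties with the two visits. If the second criterion is $(\mathsf{early},1)$, with constant weight 1, the calendar keeps the conference. If it is $(\mathsf{late},1)$, the calendar keeps the visits.

**Theorem 1 (Representation Theorem).** Let $*$ be an agent revision function over $d\ge2$ actions.

1. It satisfies (P1)–(P12) iff there are a faithful assignment and a selection function $\gamma$ such that, in every revision,
$$\mathit{Mod}(\psi')=\min(\mathit{Mod}(\varphi),\le_\psi),\qquad I'=\gamma(\mathit{Mod}(\psi'),I,i).$$
2. It satisfies (P1)–(P14) iff it has such a representation in which $\gamma$ is the selection function of a policy. The policy can be chosen with at most $d$ $\mathsf{sum}$ criteria and at most $d$ other criteria, the latter with weights in $\{-1,0,1\}$.
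3. In either case, (P15) holds iff each $\le_\psi$ ties all trees that have the same $h(\psi)$-cut.

Thus (P1)–(P15) characterize the operators given by one policy and, for each $\psi$, a faithful pre-order on the finitely many cuts at its own horizon. For such pre-orders, condition 3 of Definition 5 is automatic by Lemma 2.

*Proof of parts 1 and 3.* The belief half of part 1 is an instance of the general theory in [4]. We include a direct argument.

Assume (P1)–(P12) and fix $\psi$. For nonempty $A=\mathit{Mod}(\varphi)$, put $f(A)=\mathit{Mod}(\psi')$. By (P4), $f$ is well defined and depends only on $\mathit{Mod}(\psi)$. By (P1) and (P3), $\emptyset\ne f(A)\subseteq A$. By (P5) and (P6), for definable $B\subseteq A$,
$$f(A)\cap B\ne\emptyset\quad\Longrightarrow\quad f(B)=f(A)\cap B.\tag{1}$$

For nonempty definable sets, write $A\sqsubseteq B$ if $f(A\cup B)$ meets $A$. This relation is total. For transitivity, let $A\sqsubseteq B\sqsubseteq C$ and $D=f(A\cup B\cup C)$. If $D$ meets $C$, then (1) applied to $B\cup C$ shows that $D$ meets $B$. Likewise, if $D$ meets $B$, then it meets $A$. So $D$ meets $A$ in all cases, and (1) gives $A\sqsubseteq C$.

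Next suppose that $T\in f(B)\cap A$. If $f(A\cup B)$ misses $B$, then $A$ is strictly below $B$. Otherwise (1) gives $T\in f(A\cup B)$, and hence $A\sqsubseteq B$ and $T\in f(A)$. Therefore
$$T\in f(B)\cap A\quad\Longrightarrow\quad A\sqsubseteq B,\ \text{ and } T\in f(A)\text{ if also }B\sqsubseteq A.\tag{2}$$

Give each $T\in f(B)$ the equivalence class of $B$ as its rank. This is well defined by (2). Give the remaining trees a common rank above all others, and let $\le_\psi$ compare ranks. By (2), the minimal trees of $A$ are exactly those in $f(A)$. Condition 2 of Definition 5 follows from (P2) with $\varphi=\top$.

Let $\gamma(\mathit{Mod}(\varphi),I,i)$ be the database of $(\top,I)*(\varphi,i)$. By (P2) and (P11), this is well defined and gives $I'$ in every revision. It is a selection function by the remark after Definition 4.

Conversely, assume a representation. Postulates (P1), (P3), (P4) and (P11) are immediate, and (P2) follows from faithfulness. For a total pre-order, $\min(A)\cap B$ is empty or equals $\min(A\cap B)$, which gives (P5) and (P6). The other postulates follow from Definition 4.

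For part 3, assume (P15), and let $C$ be the set of trees with a given $h(\psi)$-cut. By Lemma 2, $C=\mathit{Mod}(\varphi)$ with $h(\varphi)\le h(\psi)$. Then $\min(C,\le_\psi)$ is a nonempty subset of $C$ definable at horizon at most $h(\psi)$. It equals $C$ by Lemma 2, so all trees in $C$ are tied.

Conversely, if these ties hold, then membership in $\min(\mathit{Mod}(\varphi),\le_\psi)$ depends only on the cut at $\max(h(\psi),h(\varphi))$. Lemma 2 gives (P15). ∎

The proof of part 1 uses only closure of the admitted beliefs under Boolean connectives. Applied to bounded beliefs and intentions, it also gives the theorem of [18].

*Proof of part 2, from right to left.* We first show that every ranking yields (P13). Put $K=I'\setminus I_2$. The candidates of the second revision are the sets $J\subseteq I_2$ for which $J\cup K$ is coherent with $\psi'$. One of them is $I'\cap I_2$. Since $i\notin I_2$, each such $J\cup K$ is a candidate of the first revision. So $I'\succ J\cup K$ for every other such $J$, and (R3) gives $I'\cap I_2\succ J$.

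For a policy, (P14) holds as well, because delays preserve all scores. ∎

### 4.3 From Postulates to Policies

We prove the remaining direction in four steps. We reduce the operator to a rule on problems, show that the rule maximizes a ranking, show that its comparisons can be added, and extract the criteria one at a time.

A *relocation* changes the times of the intentions in a database while preserving their temporal order. We consider the following conditions on a *rule* $c$ that assigns a set to each problem.

- (C1) $c(I,\Delta)$ is an inclusion-maximal member of $\Delta$.
- (C2) If $F=c(I,\Delta)$ and $S\subseteq I$, then $c\bigl(S,\{J\subseteq S: J\cup(F\setminus S)\in\Delta\}\bigr)=F\cap S$.
- (C3) The rule commutes with relocations.

**Lemma 4.** If $*$ satisfies (P1)–(P13), then there is a rule $c$ satisfying (C1) and (C2) such that, in every revision,
$$I'=K\cup c\bigl(I\setminus\{i\},\ \{J\subseteq I\setminus\{i\}:(\psi',J\cup K)\text{ is coherent}\}\bigr).\tag{3}$$
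Here $K=\{i\}$ if $(\psi',\{i\})$ is coherent, and $K=\emptyset$ otherwise. If (P14) also holds, then $c$ satisfies (C3).

*Proof.* Let $c(I,\Delta)$ be the database of $(\top,I)*(\varphi_{I,\Delta},\epsilon)$. The revised belief is equivalent to $\varphi_{I,\Delta}$ by (P2). So Lemma 1(b), (P7), (P10) and (P12) give (C1).

For any revision and any $S\subseteq I\setminus\{i\}$, let
$$\Lambda=\{J\subseteq S:(\psi',J\cup(I'\setminus S))\text{ is coherent}\}.$$
Then $(S,\Lambda)$ is a problem, by (P7) and Lemma 1(a). Applying (P13) with second revision $(\top,S)*(\varphi_{S,\Lambda},\epsilon)$ gives $I'\cap S=c(S,\Lambda)$. For the revisions that define $c$, this is (C2). For $S=I\setminus\{i\}$ it is (3), since $I'\setminus S=K$ by (P7), (P8), (P10) and Lemma 1(a).

Finally, (P14) makes $c$ commute with delays. Every database of size $n$ arises by finitely many delays from the database with the same action sequence at times $0,\dots,n-1$. This gives (C3). ∎

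For the next four lemmas, fix a rule $c$ satisfying (C1)–(C3). By (C3), we may allow rational times: to solve a problem, relocate it into $\mathbb N$, apply $c$, and move the answer back. Conditions (C1)–(C3) continue to hold.

**Lemma 5.** If $c(I,\Delta)=F$, $c(I,\Delta')=G$ and $F,G\in\Delta\cap\Delta'$, then $F=G$.

*Proof.* Suppose $F\ne G$. By (C1), neither set includes the other. Form a database from $I$ followed by a later copy of $I$, and write its subsets as pairs $(X,Y)$ of subsets of $I$. The family
$$\Gamma=(\Delta'\times2^F)\cup(2^G\times\Delta')\cup(\Delta\times2^G)\cup(2^F\times\Delta)$$
is closed under subsets. Since $F$ and $G$ are incomparable and belong to both $\Delta$ and $\Delta'$,
$$\begin{aligned}
\{X:(X,F)\in\Gamma\}&=\Delta', & \{Y:(G,Y)\in\Gamma\}&=\Delta',\\
\{X:(X,G)\in\Gamma\}&=\Delta, & \{Y:(F,Y)\in\Gamma\}&=\Delta.
\end{aligned}$$
Let $(X,Y)$ be the choice of $c$ from $\Gamma$. By maximality, $X$ or $Y$ belongs to $\{F,G\}$. By (C2) and (C3), the four equations give the implications
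$$Y=F\ \Rightarrow\ X=G\ \Rightarrow\ Y=G\ \Rightarrow\ X=F\ \Rightarrow\ Y=F.$$
One of these statements is true, so all are. Hence $F=G$, a contradiction. ∎

**Lemma 6.** There is a ranking $\succ$, invariant under relocations, such that $c(I,\Delta)$ is always the best member of $\Delta$.

*Proof.* For distinct $F,G\subseteq I$, write $F\succ_IG$ if $c(I,2^F\cup2^G)=F$. By (C1), exactly one of $F\succ_IG$ and $G\succ_IF$ holds, and a set beats its proper subsets. By Lemma 5, $c(I,\Delta)$ beats every other member of $\Delta$.

Suppose $F\succ_IG\succ_IH$. The choice from $2^F\cup2^G\cup2^H$ is one of $F,G,H$, and it can be neither $G$ nor $H$. So it is $F$, and $F\succ_IH$.

Finally, (C2) with $S=F\triangle G$ shows that $F\succ_IG$ implies $F\setminus G\succ_SG\setminus F$. The converse follows by exchanging $F$ and $G$. Thus the comparison does not depend on $I$ and satisfies (R3). Invariance is (C3). ∎

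We now represent comparisons as finitely supported integer vectors indexed by $\mathit{Act}\times\mathbb Q$, with unit vectors $e_{a,t}$. A vector is *simple* if it equals $1_F-1_G$ for distinct subsets $F,G$ of a database. Equivalently, it is a nonempty sum of terms $\pm e_{a,t}$ with distinct times. We call it *positive* if $F\succ G$ and *negative* otherwise. This is well defined by (R3), and we have:

- (S1) Exactly one of $x$ and $-x$ is positive.
- (S2) Relocation preserves positivity.
- (S3) If $x$ and $y$ are positive and occupy disjoint sets of times, then $x+y$ is positive.

For (S3), write $x=1_F-1_G$ and $y=1_{F'}-1_{G'}$ with $F\cap G=F'\cap G'=\emptyset$. Then $F\cup F'\succ G\cup F'\succ G\cup G'$ by (R3).

The next lemma is the cancellation condition for additive representations [9, 16]. On a fixed finite set it does not follow from (R1)–(R3) [9]. Here it follows because there is always room to separate the terms in time.

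**Lemma 7.** No nonempty sum of positive simple vectors is zero.

*Proof.* Suppose $x_1+\dots+x_m=0$. For each time $t$, the terms at $t$ cancel, and each $x_k$ has at most one such term. So there is an involution $\rho_t$ on the indices having a term at $t$ such that $x_k$ and $x_{\rho_t(k)}$ have opposite terms there.

Choose a rational $\eta>0$ with $m\eta$ smaller than the distance between any two occurring times. Obtain $y_k$ from $x_k$ by moving its term at each time $t$ to $t+k\eta$. Obtain $z_k$ by moving that term to $t+\rho_t(k)\eta$ instead. Both are relocations, so $y_k$ and $z_k$ are positive.

The $y_k$ occupy pairwise disjoint sets of times, and so do the $z_k$. By (S3), $y=\sum_ky_k$ and $z=\sum_kz_k$ are positive. At time $t+j\eta$, the term of $y$ comes from $x_j$ and the term of $z$ comes from $x_{\rho_t(j)}$. Hence $z=-y$, contradicting (S1). ∎

Write $x>y$ if $x-y$ is a nonempty sum of positive simple vectors. By Lemma 7, this is a strict partial order compatible with addition. By (S1), a simple vector $x$ is positive iff $x>0$.

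The *count* of $x$ is the vector $\#x\in\mathbb Z^{\mathit{Act}}$ given by $\#x(a)=\sum_tx(a,t)$. For $A\subseteq\mathit{Act}$ and a linear subspace $U\subseteq\mathbb Q^A\subseteq\mathbb Q^{\mathit{Act}}$, let $W(A,U)$ be the set of simple vectors that use only actions in $A$ and have count in $U$. For a criterion $\kappa$, put $\kappa(1_F-1_G)=\kappa(F,G)$. Note that $\kappa(-x)=-\kappa(x)$.

**Lemma 8.** If $A\ne\emptyset$, there is a criterion $\kappa$ such that every $x\in W(A,U)$ with $\kappa(x)>0$ is positive. Moreover, one of the following holds.

1. It is a $\mathsf{sum}$ criterion, and its zeros in $W(A,U)$ form $W(A,U')$ for a proper subspace $U'$ of $U$.
2. It is an $\mathsf{early}$ or $\mathsf{late}$ criterion with weights in $\{-1,0,1\}$, and its zeros in $W(A,U)$ form $W(A',U\cap\mathbb Q^{A'})$ for some $A'\subsetneq A$.

*Proof.* Write $W=W(A,U)$, and let $P$ be the set of counts of positive members of $W$. By (S2) and (S3), $P$ is closed under addition. Every integer vector in $U$ is the count of some member of $W$. Also $0\in P$, since one of $\pm(e_{a,0}-e_{a,1})$ is positive.

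**Case 1: some integer vector $u\in U$ is not in $P$.** We claim that $ku\notin P$ for all integers $k\ge1$. Let $x\in W$ have count $ku$. Choose $x_1,\dots,x_{k-1}\in W$ of count $u$, on pairwise disjoint sets of times not used by $x$. Then $x_k=x-x_1-\dots-x_{k-1}$ also lies in $W$ and has count $u$. All $x_j$ are negative, so their sum $x$ is negative. This proves the claim.

It follows that $u$ is not a nonnegative real combination of members of $P$. Indeed, since all these vectors are rational, the coefficients could be chosen rational. Clearing denominators would then put some $ku$ in $P$.

By separation in the real span of $U$, there is a nonzero linear functional $\ell$ on this span with $\ell\ge0$ on $P$. Extend it to $\mathbb R^{\mathit{Act}}$, and let $\kappa$ be the $\mathsf{sum}$ criterion with $\kappa(x)=\ell(\#x)$. If $x\in W$ is negative, then $-\#x\in P$, so $\kappa(x)\le0$. Alternative 1 holds with $U'=U\cap\ker\ell$.

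**Case 2: $P$ contains all integer vectors of $U$.** For $a\in A$, choose $\sigma(a)\in\{-1,1\}$ such that
$$g_a([s,t])=\sigma(a)(e_{a,s}-e_{a,t})$$
is positive for all $s<t$. This is possible by (S1) and (S2). Intervals below are closed, with distinct rational endpoints. If an interval is split into consecutive subintervals, its $g_a$-value is the sum of theirs.

We say that $X$ *precedes* $Y$ if $\max X<\min Y$. For disjoint $X$ and $Y$, the vector $g_a(X)-g_b(Y)$ is simple. Its sign depends only on $a$, $b$, and which interval precedes the other.

*Finding the dominant actions.* Choose pairwise disjoint intervals $L_a,R_a$ for $a\in A$, with every $L_a$ preceding every $R_b$. The vectors $g_a(L_a)$ and $g_a(R_a)$ are pairwise comparable, so there is a greatest one. Assume that it is $g_{b_0}(L_{b_0})$. If it belongs to a right-hand interval, the same argument with time reversed yields a $\mathsf{late}$ criterion.

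Comparison with $g_a(R_a)$ shows that $g_{b_0}(X)>g_a(Y)$ for every $a\in A$ whenever $X$ precedes $Y$. Let
$$B=\{b\in A: g_b(X)>g_{b_0}(Y)\text{ whenever }X\text{ precedes }Y\}.$$
Then $b_0\in B$. For $b\in B$ and $a\in A$, we claim that
$$g_b(X)>g_a(Y)\qquad\text{if }X\text{ precedes }Y\text{ or }a\notin B.\tag{4}$$
If $X$ precedes $Y$, choose an interval $Z$ strictly between them. If $a\notin B$, choose $Z$ after both, so that $g_{b_0}(Z)>g_a(Y)$ by the definition of $B$. In either case $g_b(X)>g_{b_0}(Z)>g_a(Y)$.

Let $\kappa$ be the $\mathsf{early}$ criterion with weight $\sigma$ on $B$ and $0$ elsewhere. Its zeros are as in alternative 2, with $A'=A\setminus B$. It remains to show that each $x\in W$ with $\kappa(x)>0$ is positive.

*Vectors of count zero.* Let $t_1<\dots<t_n$ be the times of $x$, and put $S_a(k)=\sum_{l\le k}x(a,t_l)$. Since $S_a(n)=0$, summation by parts gives
$$x=\sum_{a\in A}\sum_{k=1}^{n-1}\sigma(a)\,S_a(k)\,g_a([t_k,t_{k+1}]).$$
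Since $\kappa(x)>0$, the first term of $x$ with an action in $B$ has the form $\sigma(b)e_{b,t_j}$. Here $j<n$, because $\#x=0$. For $a\in B$ and $k\le j$, all $S_a(k)$ vanish except $S_b(j)=\sigma(b)$. Writing the other summands with repetitions, we obtain
$$x=g_b([t_j,t_{j+1}])+\sum_{r=1}^{q}\pm\, g_{a_r}(Y_r),$$
where, for each $r$, either $a_r\notin B$ or $\min Y_r\ge t_{j+1}$.

Split $[t_j,t_{j+1}]$ into consecutive intervals $X_1,\dots,X_{q+1}$. For $r\le q$, the interval $X_r$ ends before $t_{j+1}$, so (4) gives $g_b(X_r)>g_{a_r}(Y_r)>0$. Therefore
$$x=g_b(X_{q+1})+\sum_{r=1}^q\bigl(g_b(X_r)\pm g_{a_r}(Y_r)\bigr)>0.$$

*Vectors of arbitrary count.* By the assumption of Case 2, there is a positive $p\in W$ with $\#p=\#x$. Relocate $p$ after all times of $x$. Then $x-p$ lies in $W$, has count zero, and satisfies $\kappa(x-p)=\kappa(x)>0$. Hence $x>p>0$. ∎

**Proposition 1.** Every rule satisfying (C1)–(C3) chooses the best set under some policy with the bounds stated in Theorem 1.

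*Proof.* Start with $W(\mathit{Act},\mathbb Q^{\mathit{Act}})$, the set of all simple vectors. Apply Lemma 8 repeatedly, each time to the zeros of the previous criterion. A $\mathsf{sum}$ step lowers $\dim U$, the other steps lower $|A|$, and no step raises either number. After at most $d$ steps of each kind, $A$ is empty and no simple vector remains.

Thus every simple vector has a first nonzero score. By Lemma 8, applied to $x$ and to $-x$, this score is positive iff $x$ is positive. So the list induces the ranking of Lemma 6.

The list is a policy. The vector $e_{a,0}-e_{a,1}$ has a nonzero score, which cannot come from a sum, and this gives condition 1. The vector $e_{a,0}$ is positive by (R2), and its scores are the weights of $a$, which gives condition 2. ∎

*Proof of Theorem 1, part 2, from left to right.* Take the faithful assignment from part 1, and apply Proposition 1 to the rule of Lemma 4. The coherent sets $J\cup K$ in (3) are exactly the candidates. By (R3), adding $K$ does not change comparisons. Hence $I'$ is the best candidate under the policy. ∎

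### 4.4 Consequences and Limits

We first ask how hard it is to select intentions once the beliefs have been revised. Consider deterministic algorithms that receive $I$ and $i$ and must output $I'$. They may access $\psi'$ only through *coherence tests*, which ask whether $(\psi',J)$ is coherent for a database $J$.

An operator is *greedy* if there is an ordered partition of $\mathit{Act}$, with each block marked $\mathsf{early}$ or $\mathsf{late}$, for which the following procedure computes $I'$. Start with the set $K$ of Lemma 4. Go through $I\setminus\{i\}$ block by block, taking the intentions of each block earliest first or latest first according to its mark. Add each intention that preserves coherence.

**Theorem 2.** If $*$ satisfies (P1)–(P14), then exactly one of the following holds.

1. The operator is greedy, and $|I|+1$ coherence tests suffice.
2. For each $n\ge2$, every such algorithm needs at least $\binom n{\lfloor n/2\rfloor}-1$ tests on some revision with $|I|=n$.

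*Proof.* Take a policy for $*$. Assign each action to the first criterion that gives it nonzero weight. This weight is positive.

Suppose no action is assigned to a $\mathsf{sum}$ criterion. The assignment then gives an ordered partition with marked blocks. To compare $F$ and $G$, consider the first block whose actions occur in $F\triangle G$. All earlier criteria score zero. The criterion of this block ignores the actions of later blocks. It therefore prefers the set containing the first intention of $F\triangle G$ in the order of the greedy procedure. Since coherence is closed under subsets, the procedure finds the best candidate.

Otherwise some action $a$ is assigned to a $\mathsf{sum}$ criterion. Among subsets of $I=\{(a,0),\dots,(a,n-1)\}$, larger sets are then preferred. Put $k=\lfloor n/2\rfloor$. For each $H\subseteq I$ of size $k$, let $\Delta_H$ consist of $H$ and all subsets of $I$ of size less than $k$. Revising $(\top,I)$ by $(\varphi_{I,\Delta_H},\epsilon)$ yields the database $H$.

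By Lemma 1(b), a test $J$ succeeds iff $|J\cap I|<k$ or $J\cap I=H$. Answer a test positively exactly when $|J\cap I|<k$. Each answer excludes at most one $H$, and the algorithm cannot stop while two remain. This gives the lower bound, which is incompatible with alternative 1 for large $n$. ∎

Policies also arise when no invariance in time is assumed.

**Theorem 3.** If $*$ satisfies (P1)–(P13), then there are a policy and times $s_1<s_2<\cdots$ with the following property. For every $n\ge1$, the operator selects as the policy does whenever $I$ has at most $n$ intentions, all at times in $\{s_n,s_{n+1},\dots\}$.

*Proof.* We use Ramsey's theorem [14]: for every finite coloring of the $n$-element subsets of an infinite set, some infinite subset has all its $n$-element subsets of one color.

Let $c$ be the rule of Lemma 4. Color an $n$-element set of times by the table of choices of $c$ on all problems occupying exactly those times, renumbered in order as $0,\dots,n-1$. There are finitely many tables. So there are infinite sets $H_1\supseteq H_2\supseteq\cdots$ such that all $n$-element subsets of $H_n$ have one color.

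Define $c^*$ on a problem of size $n$ by relocating it into $H_n$, applying $c$, and moving the answer back. On the empty problem, let it return $\emptyset$. This rule is well defined and satisfies (C1) and (C3). It satisfies (C2) because $H_n\subseteq H_k$ for $k\le n$. By Proposition 1, it is given by a policy.

Choose increasing times $s_n\in H_n$. Then $c$ and $c^*$ agree on problems of size at most $n$ with times in $\{s_n,s_{n+1},\dots\}$. Equation (3) and (R3) finish the proof. ∎

Finally, we show that both new postulates and the absence of a time bound are needed.

**Proposition 2.** Part 2 of Theorem 1 fails under each of the following changes.

1. (P14) is omitted, or is required only for $k=0$.
2. (P13) is omitted.
3. For a fixed $t\ge3$, only intentions at times $0,\dots,t$ are admitted.

*Proof.* In each case use any faithful assignment, for instance the one that places the models of $\psi$ below all other trees and makes no further distinctions. The problems used below are realized by Lemma 1(b).

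(1) Rank a set $F$ by $\sum_{(a,s)\in F}(2/3)^s$. Distinct subsets of a database have distinct values, since $2/3$ is not a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$. So this is a ranking, and (P1)–(P13) hold. A delay with $k=0$ rescales all values and changes no comparison. However, $\{(a,0)\}$ loses to $\{(a,1),(a,2)\}$ and beats $\{(a,2),(a,3)\}$. No policy does this.

(2) Use the policy $(\mathsf{early},1)$ when $|I|$ is even and $(\mathsf{late},1)$ when it is odd. Then (P1)–(P12) and (P14) hold. Let $I=\{(a,0),(a,1),(a,2)\}$, with a single conflict between the first two intentions. The operator keeps $(a,1)$ and $(a,2)$. Asked again about the first two, it keeps $(a,0)$. This violates (P13), so no policy represents it.

(3) Start with the ranking of $(\mathsf{early},1)$, and let
$$F=\{(a,0)\},\qquad G=\{(a,1),\dots,(a,t)\}.$$
Among the subsets of $F\cup G$, the set $F$ is immediately above $G$. Reverse this one comparison.

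The database $F\cup G$ occupies every admitted time. So no other database includes both sets, no other pair has the same differences, and no nontrivial admitted delay starts or ends at this database. The result is therefore a ranking invariant under admitted delays, and (P1)–(P14) hold.

Suppose a policy represents it, and consider its first criterion with $w(a)\ne0$. Since $t\ge3$, the set $F$ still beats $\{(a,1),(a,2)\}$. So this criterion is neither $\mathsf{sum}$ nor $\mathsf{late}$. It is therefore $\mathsf{early}$, and the policy prefers $F$ to $G$, a contradiction. ∎

## 5 Related Work

Icard et al. [7] formalize the database perspective, and Grant et al. [5] give postulates for revising beliefs, desires and intentions. The logic, the coherence condition and postulates (P1)–(P12) used here are due to van Zee and Doder [18]. Van Zee et al. [19] extend that framework to iterated revision under a time bound.

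Motamed et al. prove Katsuno–Mendelzon-style theorems for beliefs and intentions in a probabilistic temporal logic [12]. They also represent the revision of group intentions by pre-orders on strategy profiles [13]. Their intentions are more expressive than ours. For dated actions, Theorem 1 goes beyond the existence of an order and determines its form. Falakh et al. [4] characterize belief revision in all Tarskian logics, and show that total pre-orders suffice in the presence of disjunction. We claim no new technique for the belief half of part 1.

The proof of part 2 has relatives in other fields. Lensberg [10] derives an additively separable objective from Pareto optimality, continuity and Harsanyi's bilateral stability axiom. Lemmas 5–7 are a discrete counterpart, in which invariance in time is available and continuity is not. Condition (R3) is de Finetti's axiom for comparative probability, which Kraft, Pratt and Seidenberg [9] show to be insufficient for additivity. Doğan et al. [3] characterize lexicographic choice under feasibility constraints using a revealed-preference axiom. We assume no such axiom, and derive one in Lemma 5.

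The repeated separation in Case 1 of Lemma 8 is the standard method behind Robbiano's classification of term orders [15]. Hillar et al. [6] raise the problem of classifying term orders invariant under increasing maps of the indices, and Lindner [11] shows that there are six for a single sequence of variables. This is the closest analogue of Lemma 8 that we know. Our setting has several actions and compares only sets, so compatibility with arbitrary sums has to be proved.

## 6 Conclusion

We have represented the revision of strong beliefs and dated intentions without a time bound. Under two additional postulates, every choice of intentions is determined by one list of at most $2d$ real weightings of the $d$ actions. Among these operators, exactly the greedy ones can be run with polynomially many coherence tests.

Two questions remain open. The first is to classify the operators obtained when (P14) is required only for uniform shifts, a class that includes discounting by the proof of Proposition 2. The second is to treat recurring intentions, which make databases infinite, so that sums and latest differences need not exist. It would also be useful to combine policies with the Darwiche–Pearl postulates [2] over unbounded time.
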